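\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Undetectable Profits of an Informed Market Maker:\\ a one-bit threshold in Kyle's model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Kyle's continuous-time model with a normally distributed asset value and a non-fiduciary market maker. He has a signal about the value, which the insider also knows, and he can commit to a randomized, path-dependent pricing rule. An equilibrium is called undetectable if the signal, the value and the price path have exactly the same joint law as in Kyle's equilibrium, where the signal is not used. For every signal we find the supremum of the market maker's expected profit over these equilibria. With $\mathcal I$ bits of information it is at most the fraction $1-2^{-\mathcal I}$ of Kyle's insider profit, with equality for Gaussian signals. So with one bit or less he cannot out-earn the perfectly informed insider undetected, and with any Gaussian signal of more than one bit he can.
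\end{abstract}

\section{Introduction}

Kyle (1985) showed how well an insider can hide: in his continuous-time equilibrium the order flow has the law it would have without her. The market maker in that model has nothing to hide, since he quotes the fair value and breaks even. Can a market maker who does make money hide equally well?

Aase and \O ksendal (2019) give this question a concrete form. Their market maker adds to the fair value a fee proportional to the accumulated order flow. A regulator compares the root mean square pricing error with its value in Kyle's equilibrium, and suspends trading if the excess is too large. In their numerical example the market maker overtakes the insider when the tolerated excess is somewhere between 8 and 15 per cent. In their Section 8 they propose a continuous-time study of a market maker with information of his own, such as might leak through the Chinese wall of a bank. They report that in the one-period model of Aase and Gjesdal (2016) such a market maker can charge more before the regulator notices, and gains by sharing his information with the insider.

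We determine how far this can be taken when the regulator tolerates nothing. He may apply any statistical test to prices, announced values and the market maker's signals, and their joint law must be exactly as in Kyle's equilibrium. He does not see the order flow. The market maker commits to a pricing rule, which may depend on his signal, on the whole history of the order flow and on a randomizing device. The insider knows the value, the signal and the outcome of the device, and may choose any absolutely continuous strategy.

Take Kyle's insider profit as the unit of money. Let $W$ be the profit the insider would make in a competitive market if the signal were published; it is defined in (\ref{W}). We prove that the supremum of the market maker's undetectable profit is $1-W$. In other words, he can keep almost all that publication would have saved the noise traders. If the signal carries $\mathcal I$ bits about the value, then $W\ge 2^{-\mathcal I}$, with equality for Gaussian signals. The threshold for beating the insider is therefore one bit. No buy/sell recommendation is enough, while a suitable buy/hold/sell recommendation is.

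The lower bound on the insider's profit is short, and the main work is the example showing that it is sharp. The two parties have to divide the noise traders' losses without side payments, the market maker cannot tell the insider's orders from the noise, and his only instrument is a price whose law is prescribed. Linear rules cannot put him ahead of the insider (Proposition 1). Our rule keeps an account of what is owed to the insider, and settles it through round trips timed by the randomizing device. As in Kyle's model the insider has many optimal strategies. All of them give the same expected profits, and we construct one that gives Kyle's law of prices.

Market makers who earn a profit also appear in Nishide (2006) and in Lehalle, Neuman and Shlomov (2021), and general pricing rules in \c Cetin and Danilova (2018). We know of no earlier equilibrium that combines a positive market maker profit with the exact competitive law of prices. Several of our tools are borrowed. The bridge strategy and the verification by a solution of the heat equation are from Kyle (1985) and Back (1992). The transport formula for the competitive profit $W$ and its dual form are in Back, Cocquemas, Ekren and Lioui (2021). The same functional appears in De Meyer (2010), and Viswanathan and Xing (2026) use it to study the insider's choice of signal. The estimate $W\ge2^{-\mathcal I}$ is a conditional version of an argument of Talagrand (1996). The accounting identity (\ref{acc}) is well known; see Kadan and Manela (2026). Using an agent's promised value as a state variable is familiar from contract theory, e.g.\ Sannikov (2008).

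Section 2 sets out the model and Section 3 proves the bounds. Section 4 defines the pricing rule, and Section 5 solves the insider's problem under it. Section 6 contains the main theorem, which Section 7 illustrates. Sections 8 and 9 list open questions and conclude. Two proofs are placed in appendices.

\section{The Model}

Trading takes place on $[0,1]$. The value $v$, announced at time $1$, is standard normal, and the cumulative orders of the noise traders form a standard Brownian motion $B$.\footnote{This is a normalization. For horizon $T$, a value with standard deviation $\sigma_v$ and deterministic noise volatility $\sigma_t>0$, a change of time and units multiplies all profits by $\sigma_v(\int_0^T\sigma_t^2dt)^{1/2}$.} The market maker observes at time $0$ a real random variable $s$, his signal, whose joint law with $v$ is arbitrary. He also has a randomizing device $\zeta=(\zeta_{k,j})_{k\ge0,j\ge1}$, an array of independent standard normal variables. The insider may randomize with a variable $U$, uniform on $(0,1)$. The four objects $(v,s)$, $\zeta$, $U$, $B$ are independent. The insider's filtration $\mathcal F_t$ is the usual augmentation of $\sigma(v,s,\zeta,U,B_r;\,r\le t)$.

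A \emph{strategy} is a progressively measurable process $\theta$ with $\int_0^1|\theta_t|dt<\infty$ a.s. The total order flow is $y_t=\int_0^t\theta_rdr+B_t$. A \emph{pricing rule} is a Borel map $P$ that sets the price $p_t=P(t,y_{\cdot\wedge t},s,\zeta)$. Following Back (1992), we require that prices be square integrable when the insider stays away:
\begin{equation}\label{rule}
E\int_0^1P(t,B_{\cdot\wedge t},s,\zeta)^2dt<\infty .
\end{equation}
The insider's profit is
\[
w^I=\int_0^1(v-p_t)\theta_t\,dt,\qquad J^I=E[w^I].
\]
A strategy is \emph{admissible} if this integral converges absolutely a.s., its negative part is integrable, and $E\int_0^1p_t^2dt<\infty$. The last requirement is the usual exclusion of doubling strategies.

The market maker holds $-y_t$ shares. If $p$ is a continuous semimartingale on $[0,1)$, his profit from trading up to time $t$, with the inventory valued at $v$, is
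\[
w^M_t=-\int_0^ty_r\,dp_r-y_t(v-p_t)=\int_0^t(p_r-v)\,dy_r+[p,B]_t .
\]

An \emph{equilibrium} is a pricing rule together with a strategy that maximizes $J^I$ among admissible strategies. We require that $J^I$ be finite, that the resulting price be a continuous semimartingale on $[0,1)$, and that $w^M=\lim_{t\uparrow1}w^M_t$ exist and be integrable. We put $J^M=E[w^M]$. The market maker is committed to his rule and need not break even.

We shall repeatedly use a standard fact about Brownian bridges.

\medskip
\noindent\textbf{(B)} \emph{If $Z\sim N(0,L)$ is independent of $B$, then the solution of
\[
dX_t=dB_t+\frac{Z-X_t}{L-t}\,dt,\qquad X_0=0,
\]
is $X_t=tZ/L+(L-t)\int_0^t(L-r)^{-1}dB_r$. It has the law of a standard Brownian motion on $[0,L]$, and $X_L=Z$.}
\medskip

In Kyle's equilibrium the signal is not used, $J^I=1$, $J^M=0$, and the price $p^0=y$ solves
\begin{equation}\label{kyle}
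dp^0_t=dB_t+\frac{v-p^0_t}{1-t}\,dt,\qquad p^0_0=0 .
\end{equation}
An equilibrium is \emph{undetectable} if $(s,v,(p_t)_{t<1})$ has the same law as $(s,v,(p^0_t)_{t<1})$.

\section{Basic bounds on the profits}

\subsection{What the insider can secure}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $F_s$ be the conditional distribution function of $v$ given $s$, with quantile function $F_s^{-1}$, and put $Q_s=F_s^{-1}\circ\Phi$. The variable
\[
Z=\Phi^{-1}\big(F_s(v-)+U(F_s(v)-F_s(v-))\big)
\]
is standard normal, is independent of $(s,\zeta,B)$, and satisfies $v=Q_s(Z)$ a.s. Define
\begin{equation}\label{W}
W=E[vZ]=E\int zQ_s(z)\varphi(z)\,dz .
\end{equation}
Let $\mathcal I\in[0,\infty]$ be the mutual information of $v$ and $s$, in bits.

\begin{theorem}\label{T1}
Against any pricing rule, the supremum of $J^I$ over admissible strategies is at least $W$. Moreover
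\begin{equation}\label{sandwich}
2^{-\mathcal I}\le W\le\sqrt{E\var(v\mid s)} .
\end{equation}
If $(v,s)$ is Gaussian with correlation $\rho$, all three numbers equal $\sqrt{1-\rho^2}$.
\end{theorem}

\begin{proof}
Let $X$ be the bridge in (B) with $L=1$ and endpoint $Z$. Fix $t_*<1$, and let $\theta_t=(Z-X_t)/(1-t)$ for $t\le t_*$ and $\theta_t=0$ afterwards. Then $y$ equals $X$ up to $t_*$ and has the increments of $B$ from then on. So $y$ is a Brownian motion independent of $(s,\zeta)$. By (\ref{rule}), and since $E\int_0^1\theta_t^2dt<\infty$, the strategy is admissible. For $t\le t_*$ the rate $\theta_t=(X_1-X_t)/(1-t)$ is centered and independent of $(y_{\cdot\wedge t},s,\zeta)$. Hence $E\int_0^1p_t\theta_tdt=0$, and
\[
J^I=E[v(X_{t_*}-B_{t_*})]=t_*W .
\]
Letting $t_*\uparrow1$ proves the first claim.

The upper bound in (\ref{sandwich}) is the Cauchy--Schwarz inequality for $W=E[Z(v-E[v\mid s])]$. For the lower bound, $Q_s$ is nondecreasing, so integration by parts gives
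\[
W=E\int\varphi\,dQ_s\ge E[Q_s'(Z)]\ge0 .
\]
If $\mathcal I<\infty$, then $v$ has a conditional density $f_s$, and $\mathcal I\ln2=E\ln(f_s(v)/\varphi(v))$. Differentiating $F_s(Q_s(z))=\Phi(z)$ at almost every $z$ gives $Q_s'(Z)=\varphi(Z)/f_s(v)$ a.s. Since $E\ln\varphi(Z)=E\ln\varphi(v)$, Jensen's inequality yields
\[
W\ge\exp E[\ln\varphi(Z)-\ln f_s(v)]=2^{-\mathcal I}.
\]
In the Gaussian case $\var(v\mid s)=1-\rho^2$ and $\mathcal I=-\frac12\log_2(1-\rho^2)$.
\end{proof}

\subsection{What is left for the market maker}

In any equilibrium $w^I+w^M=\int_0^1(p_t-v)dB_t+[p,B]_{1-}$, and therefore
\begin{equation}\label{acc}
J^I+J^M=E\big([p,B]_{1-}\big).
\end{equation}
In an undetectable equilibrium $[p,p]_t=t$, so $[p,B]_t\le t$ by the Kunita--Watanabe inequality. With Theorem \ref{T1} this gives
\begin{equation}\label{upper}
J^I\ge W,\qquad J^M\le1-J^I\le1-W .
\end{equation}

The next observation explains why our example has to be nonlinear.

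\begin{proposition}
Suppose the pricing rule is
\[
p_t=a_t+\lambda_ty_t+\int_0^tK(t,r)y_r\,dr,\qquad t<1,
\]
where $\lambda$ and $K$ are smooth and deterministic, and $a$ is smooth in $t$ and depends only on $(s,\zeta)$. Then $J^M\le J^I$ in every equilibrium, detectable or not.
\end{proposition}

\begin{proof}
By (\ref{acc}), $J^I+J^M=\lim_{t\uparrow1}\int_0^t\lambda_rdr$. Consider the deviation $\theta_t=-Ny_t1_{\{t\le t_*\}}$ with $N>0$ and $t_*<1$. Its order flow is independent of $(v,s,\zeta)$, and by Girsanov's theorem it has density at most $e^{N/2}$ with respect to Wiener measure. So the deviation is admissible by (\ref{rule}). Its expected profit is
\[
N\int_0^{t_*}\Big(\lambda_tE[y_t^2]+\int_0^tK(t,r)E[y_ry_t]\,dr\Big)dt,
\]
where $E[y_ry_t]=e^{-N(t-r)}(1-e^{-2Nr})/(2N)$ for $r\le t$. This tends to $\frac12\int_0^{t_*}\lambda_tdt$ as $N\to\infty$. Hence in equilibrium $J^I\ge\frac12(J^I+J^M)$.
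\end{proof}

The price of Aase and \O ksendal has this linear form. Their comparison of profits concerns a different problem, in which the insider is confined to orders $\beta_t(v-p_t)dt$ with deterministic $\beta$, and the rule adjusts to her choice of $\beta$.

\section{The market maker's rule}

Fix a number $J>W$. We construct a rule that holds the insider to the expected profit $J$. Choose $0<\varepsilon<J-W$ and put $C=\varepsilon+1/\varepsilon$.

\subsection{A fallback price}

The first ingredient is a regularized version of the competitive pricing rule for a published signal. We suppress its dependence on $s$ in the notation.

\begin{lemma}\label{L1}
There is a function $\Gamma(t,y)$, Borel in $s$, with the following properties, where $H=\Gamma_y$.
\begin{itemize}
\item[(a)] $\Gamma$ and $H$ are continuous on $[0,1]\times\mathbb R$ and smooth for $t<1$, with $\Gamma_t+\frac12\Gamma_{yy}=0$ and $\Gamma(0,0)=0$.
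\item[(b)] $1/C\le H_y\le C$ for $t<1$, $\;|H(t,y)-H(r,y)|\le C|t-r|^{1/2}$, and $E[H(0,0)^2]<\infty$.
\item[(c)] $\Gamma^*(v):=\sup_y\{vy-\Gamma(1,y)\}$ is integrable, and $E[\Gamma^*(v)]\le W+\varepsilon$.
\end{itemize}
\end{lemma}

The proof is in Appendix 1. Put $R_0=J-E[\Gamma^*(v)]$, a positive constant.

\subsection{The account and the schedule}

Let $y$ be any continuous path with $y_0=0$. Until a time $\tau$ defined below, the market maker maintains a locally absolutely continuous function $A$ with $A_0=0$, and quotes
\begin{equation}\label{price}
p_t=y_t-A_t .
\end{equation}
Thus the price impact is Kyle's, but the part $A_t$ of the order flow is absorbed without moving the price. We call $u_t=p_t-H(t,y_t)$ the \emph{fee}, and
\begin{equation}\label{R}
R_t=R_0+\tfrac12(p_t^2-t)+\int_0^tp_r\,dA_r-\Gamma(t,y_t)
\end{equation}
the \emph{account}. The account measures what the insider is owed in addition to what she could still earn at the fallback price.

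For $k\ge0$ let
\[
t_k=1-2^{-k},\qquad \alpha_k=2^{-2k/5},\qquad \ell_k=\tfrac12R_0\,2^{-3k/4},
\]
and call $[t_k,t_{k+1}]$ \emph{stage} $k$. The purpose of this stage is to bring the fee close to $0$ and the account close to $\ell_k$. Every stage will start with
\begin{equation}\label{margin}
R_{t_k}>1.1\,\ell_k ,
\end{equation}
which is true for $k=0$.

At time $t_k$ let $\bar y_k$ solve $H(t_k,\bar y_k)=p_{t_k}$, and define
\begin{gather*}
D_k(\xi)=\Gamma(t_k,\xi)-\Gamma(t_k,\bar y_k)-p_{t_k}(\xi-\bar y_k)\ge0,\\
\Lambda_k=\frac{R_{t_k}+D_k(y_{t_k})}{\ell_k}>1,\qquad n_k=\big\lceil\Lambda_k^2\,2^{k/3}\big\rceil .
\end{gather*}
Divide the stage into $n_k+1$ equal \emph{cells}, numbered $0,\dots,n_k$, of length $d_k=2^{-k-1}/(n_k+1)$. Let $\psi_{k,j}$ be the symmetric tent function of height $1$ whose base is cell $j$. The function $A$ is determined in three steps.

\medskip
\noindent\emph{(i) Schedule.} In cell $0$, $A$ moves linearly from $A_{t_k}$ to $\bar A_k=\bar y_k-p_{t_k}$. In cell $j\ge1$,
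\[
A_t=\bar A_k+\alpha_k\sgn(\zeta_{k,j})\,\psi_{k,j}(t).
\]
The schedule is followed until the first time $\sigma_k$ at which $R_t\le\ell_k$ or $|p_t-p_{t_k}|\ge\alpha_k$. We set $\sigma_k=t_{k+1}$ if there is no such time in the stage.

\medskip
\noindent\emph{(ii) Feedback.} From $\sigma_k$ to the end of the stage,
\begin{equation}\label{feedback}
\dot A_t=u_t\Psi_t,\qquad \Psi_t=3\Big(\frac1{q_t}-\frac6{\ell_k}\Big)^+,\qquad q_t=R_t-\tfrac23\ell_k .
\end{equation}
In particular $A$ is constant while $R_t\ge\frac56\ell_k$.

\medskip
\noindent\emph{(iii) Fallback.} Given $y$, (\ref{feedback}) is an ordinary differential equation for the pair $(A,\int p\,dA)$, locally Lipschitz on $\{q>0\}$. Along its solution $A$ is bounded, because it can only move towards $y_t-H(t,y_t)$. So the solution continues as long as $q$ stays away from $0$, and there are two cases. If it exists up to and including $t_{k+1}$, then $R_{t_{k+1}}>\frac23\ell_k>1.1\,\ell_{k+1}$ and the next stage begins. Otherwise it ends at a time $\tau\le t_{k+1}$ with $\liminf_{t\uparrow\tau}R_t=\frac23\ell_k$. If the second case occurs in no stage, put $\tau=1$. For all $t\ge\tau$ the market maker quotes $p_t=H(t,y_t)$, so that $u_t=0$.
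\medskip

This defines a nonanticipating Borel map, and it remains to check (\ref{rule}). Let $y^*=\sup_t|y_t|$ and $H^*=\sup_t|H(t,y_t)|$, so that $H^*\le|H(0,0)|+C+Cy^*$. In step (i) we have $|p_t|\le|p_{t_k}|+1$. In step (ii), $A$ is nondecreasing on any interval where $p>H^*$, so there $p$ rises by no more than $y$ does. The symmetric statement holds where $p<-H^*$, and hence $|p_t|\le\max(|p_{\sigma_k}|,H^*)+2y^*$. By induction,
\[
|p_t|\le H^*+(k+1)(1+2y^*)\qquad\text{in stage }k .
\]
Since $\sum_k(k+1)^22^{-k}<\infty$, we get $E\int_0^1p_t^2dt<\infty$ whenever $E[(y^*)^2]<\infty$. This includes $y=B$.

\section{The insider's best response}

Consider any strategy for which $\int_0^1(p_t^2+|p_t\theta_t|)dt<\infty$ a.s. By It\^o's formula and Lemma \ref{L1}(a), $d\Gamma(t,y_t)=H(t,y_t)dy_t$. Before $\tau$ we also have $p_t\,dy_t=\frac12d(p_t^2-t)+p_t\,dA_t$. Hence
\[
R_t=R_0+\int_0^tu_r\,dy_r\qquad\text{for }t<\tau,
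\]
and we use this formula to extend $R$ continuously to $[0,1]$. If $\tau<1$, then $R_1=R_\tau=\frac23\ell_k>0$ for some $k$. If $\tau=1$, then $R_1\ge0$. Substituting $\theta_tdt=dy_t-dB_t$ and $p_t=H(t,y_t)+u_t$ in the definition of $w^I$, we obtain
\begin{equation}\label{ident}
w^I=vy_1-\Gamma(1,y_1)+R_0-R_1-\int_0^1(v-p_t)\,dB_t .
\end{equation}
For an admissible strategy the last term has mean zero. Thus $J^I\le E[\Gamma^*(v)]+R_0=J$, with equality if and only if
\begin{equation}\label{opt}
H(1,y_1)=v\quad\text{and}\quad R_1=0\qquad\text{a.s.}
\end{equation}

\begin{theorem}\label{T2}
Let $J>W$. Under the rule of Section 4:
\begin{itemize}
\item[(a)] there is an admissible strategy that satisfies (\ref{opt}) and for which $(s,v,p)$ has the same law as $(s,v,p^0)$;
\item[(b)] the insider's maximal expected profit is $J$, and each of her optimal strategies gives an equilibrium with $J^M=1-J$.
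\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix 2. Given (a), the maximum is $J$ and every optimal strategy satisfies (\ref{opt}). In particular $\tau=1$, so $p=y-A$ is a continuous semimartingale on $[0,1)$ with $[p,B]_t=t$. Then $w^M=1-w^I+\int_0^1(p_t-v)dB_t$, which is integrable with mean $1-J$.
\end{proof}

The strategy in (a) has three parts. The insider trades towards $v$ as in Kyle's model. She adds the order $dA_t$, which the market maker absorbs without a price change. Finally, in each cell $j\ge1$ she trades on the meaningless number $\zeta_{k,j}$ as though it were inside information. By (B) this last part leaves the law of prices unchanged, yet it makes the price move in the cell partly predictable from $\zeta$. The tents in the schedule use this predictability to pay off the account.

\section{The regulator's limits}

Combining Theorem \ref{T2} with the bounds of Section 3 gives our main result.

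\begin{theorem}\label{T3}
In the model of Section 2, for every signal $s$, the supremum of $J^M$ over undetectable equilibria is $1-W$. Furthermore:
\begin{itemize}
\item[(a)] The supremum is at most $1-2^{-\mathcal I}$, with equality if $(v,s)$ is Gaussian.
\item[(b)] It is positive if and only if $s$ is not independent of $v$.
\item[(c)] An undetectable equilibrium with $J^M>J^I$ exists if and only if $W<\frac12$. This requires $\mathcal I>1$. For Gaussian $(v,s)$ it is equivalent to $\mathcal I>1$, that is, to $\rho^2>\frac34$.
\end{itemize}
\end{theorem}

\begin{proof}
The supremum is at most $1-W$ by (\ref{upper}), and at least $1-W$ by Theorem \ref{T2} with $J\downarrow W$. Part (a) follows from Theorem \ref{T1}. For (b), note that $W=1-\frac12E(v-Z)^2$. So $W=1$ forces $v=Z$, which is independent of $s$. Conversely, independence gives $Q_s(z)=z$ and $W=1$. For (c), if $W\ge\frac12$ then $J^M\le\frac12\le J^I$ by (\ref{upper}). If $W<\frac12$, apply Theorem \ref{T2} with $W<J<\frac12$. The remaining statements follow from Theorem \ref{T1}.
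\end{proof}

In an undetectable equilibrium the statistic monitored by the regulator of Aase and \O ksendal,
\[
rv(t)=\big(E(v-p_t)^2/E(v-p^0_t)^2\big)^{1/2},
\]
equals $1$ for all $t<1$. Their measure of price informativeness and the variance of the price also take their fiduciary values. In the equilibria of Theorem \ref{T2} the noise traders lose $1$ on average, as they do in Kyle's model. No limit on price distortion, however tight, excludes these equilibria while permitting Kyle's. A regulator who sees the order flow is better placed, since he can compute $w^M$ directly.

\section{Illustrations}

Table 1 shows the limits for Gaussian signals, in units of Kyle's insider profit. For the base case of Aase and \O ksendal ($\sigma=0.2$, $\sigma_v=0.3$, $T=10$) this unit is about $0.19$. The attainable ratio $J^M/J^I$ grows without bound as $\rho\to1$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
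\hline\hline
correlation $\rho$ & $0.5$ & $0.7$ & $\sqrt3/2$ & $0.95$ & $0.99$\\
\hline
bits $\mathcal I$ & $0.21$ & $0.49$ & $1$ & $1.68$ & $2.83$\\
infimum of $J^I$ & $0.866$ & $0.714$ & $0.5$ & $0.312$ & $0.141$\\
supremum of $J^M$ & $0.134$ & $0.286$ & $0.5$ & $0.688$ & $0.859$\\
\hline\hline
\end{tabular}
\caption{Profits in undetectable equilibria.}
\end{table}

A signal with two values carries at most one bit, so it never puts the market maker ahead undetected. Three values can be enough. Let $s$ report whether $v<-\frac12$, $|v|\le\frac12$ or $v>\frac12$. Then
\[
E\var(v\mid s)=1-2\varphi(\tfrac12)^2/\Phi(-\tfrac12)\approx0.197,
\]
and (\ref{sandwich}) gives $W<0.45$. By Theorem \ref{T2} there is an undetectable equilibrium in which the market maker earns $0.55$ and the insider, who knows $v$ exactly, earns $0.45$.

\section{Questions for further research}

The strategy in Theorem \ref{T1} uses the signal, and we have not determined whether the market maker could do better by keeping it from the insider. We also leave open whether the supremum $1-W$ is attained for an informative signal. The insider's trading volume in our example is finite almost surely, but it may be very large, and it would be useful to know how a limit on volume changes the answer. Finally, our market maker must be able to commit, since the fallback price is used only when the insider deviates.

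\section{Conclusions}

A non-fiduciary market maker who can commit to a pricing rule, and who shares a signal with the insider, need not distort the law of prices at all in order to make money. What he can earn in this way is limited by his information. For Gaussian signals each bit halves the profit he must leave to the insider, and no other signal with the same number of bits does better.

\section*{Appendix 1. Proof of Lemma \ref{L1}}

A star denotes the convex conjugate. Let $g(y)=\int_0^yQ_s(z)dz$, a convex function. Since $Q_s(0)$ is a conditional median of $v$, we have $Q_s(0)^2\le2E[v^2\mid s]$. So $|g(Z)|\le|Z|(|v|+|Q_s(0)|)$ is integrable. As $v$ is a subgradient of $g$ at $Z$, we have $g(Z)+g^*(v)=vZ$, and hence $E[g(Z)]+E[g^*(v)]=W$.

Put $g_1(y)=g(y)+\varepsilon y^2/2$. The function $(g_1^*)'$ is nondecreasing, is $1/\varepsilon$-Lipschitz, and vanishes at $Q_s(0)$. Let $g_2$ be the convex function with $g_2^*(x)=g_1^*(x)+\varepsilon x^2/2$. Then $g_2'$ is the inverse of $x\mapsto(g_1^*)'(x)+\varepsilon x$. It follows that the difference quotients of $g_2'$ lie in $[1/C,C]$, and that $|g_2'(0)|\le|Q_s(0)|$. Moreover
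\[
g_2(Z)\le g(Z)+\tfrac\varepsilon2Z^2,\qquad g_2^*(v)\le g^*(v)+\tfrac\varepsilon2v^2,\qquad g_2(Z)+g_2^*(v)\ge vZ .
\]
So $g_2(Z)$ and $g_2^*(v)$ are integrable, and their means add up to at most $W+\varepsilon$. Define
\[
\Gamma(t,y)=\int\big(g_2(y+z\sqrt{1-t})-g_2(z)\big)\varphi(z)\,dz .
\]
Property (a) is standard for the heat semigroup. Property (b) follows from the bounds on $g_2'=H(1,\cdot)$ and from $H(r,y)=\int H(t,y+z\sqrt{t-r})\varphi(z)dz$ for $r\le t$. Property (c) holds because $\Gamma^*(v)=g_2^*(v)+E[g_2(Z)\mid s]$. \qed

\section*{Appendix 2. Proof of Theorem \ref{T2}(a)}

We construct the price first, and then the order flow that produces it.

\medskip
\noindent\textbf{Step 1: Construction.} We define processes $\hat B$, $p$, $A$ and $y=p+A$ stage by stage, all starting at $0$. Suppose they are defined up to $t_k$ and (\ref{margin}) holds. Then the cells of stage $k$ are known at time $t_k$. In cell $0$ let $d\hat B_t=dB_t$. In cell $j\ge1$, say $[r,r+d_k]$, let
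\begin{equation}\tag{A.1}
d\hat B_t=dB_t+\frac{\sqrt{2d_k}\,\zeta_{k,j}-(\hat B_t-\hat B_r)}{r+2d_k-t}\,dt .
\end{equation}
This is the first half of a bridge of length $2d_k$. Throughout the stage let
\begin{equation}\tag{A.2}
dp_t=d\hat B_t+\frac{v-p_t}{1-t}\,dt .
\end{equation}
Thus $dp_t=dB_t+b_tdt$, where $b$ is adapted and pathwise bounded on the stage. Define $A$ by steps (i) and (ii) of Section 4.2, where now $p$ is given and $y=p+A$.

We must show that (\ref{feedback}) has a solution up to and including $t_{k+1}$. It is again locally Lipschitz on $\{q>0\}$. Now $A$ can only move towards the root $a$ of $H(t,p_t+a)=p_t$, so $A$ and $u$ are pathwise bounded. It therefore suffices to keep $q$ away from $0$. While the solution exists,
\[
dq_t=u_t\,dy_t=u_t\,dB_t+(u_tb_t+u_t^2\Psi_t)\,dt .
\]
With $z_t=u_t/q_t$, It\^o's formula gives
\[
d\Big(\frac1{q_t}\Big)=-\frac{z_t}{q_t}\,dB_t+\frac1{q_t}\big[z_t^2(1-q_t\Psi_t)-z_tb_t\big]dt .
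\]
If $q_t\le\ell_k/18$, then $q_t\Psi_t\ge2$ and the bracket is at most $b_t^2/4$. Otherwise $|z_t|\le18|u_t|/\ell_k$. In both cases the bracket is at most $c_t:=b_t^2/4+2(18u_t/\ell_k)^2$, which is pathwise bounded. Hence $q_t^{-1}\exp(-\int_{\sigma_k}^tc_rdr)$ is a positive local supermartingale on the interval of existence, starting from a value at most $3/\ell_k$. By the maximal inequality it is a.s.\ bounded, so $q$ is a.s.\ bounded away from $0$. The stage is completed, and (\ref{margin}) holds for $k+1$.

On $[0,1)$ we now have $dy_t=dB_t+\theta_tdt$ with $\theta=\dot A+b$. By uniqueness of solutions to (\ref{feedback}), the pricing rule applied to this $y$ returns this $A$ and this $p$, and $\tau=1$.

\medskip
\noindent\textbf{Step 2: The law of the price.} Let $\mathcal G_k$ be generated by $v$, $s$, $(B_r)_{r\le t_k}$ and the $\zeta_{i,j}$ with $i<k$. Everything constructed up to time $t_k$, including $\Lambda_k$ and $n_k$, is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the variables $\zeta_{k,j}$ and the increments of $B$ in the different cells are independent and have their usual laws. By (B), the increments of $\hat B$ in stage $k$ form a Brownian motion independent of $\mathcal G_k$. So $\hat B$ is a Brownian motion independent of $(v,s)$. Comparing (A.2) with (\ref{kyle}), we see that $(s,v,p)$ has the law of $(s,v,p^0)$. In particular $p$ has the law of a Brownian motion and extends continuously to $p_1=v$.

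\medskip
\noindent\textbf{Step 3: Two almost sure estimates.} Almost surely, for all large $k$,
\begin{gather}
|p_t-p_r|\le|t-r|^{2/5}\qquad\text{for all }r,t\in[t_k,1],\tag{A.3}\\
\sum_{j=1}^{n_k}\sgn(\zeta_{k,j})\int\psi_{k,j}\,d\hat B\ \ge\ \tfrac14n_k\sqrt{d_k}.\tag{A.4}
\end{gather}
The first holds because Brownian paths are H\"older continuous of some order greater than $2/5$. For the second, the terms of the sum are i.i.d.\ given $\mathcal G_k$, with second moment $\int\psi_{k,j}^2dt=d_k/3$. By (B), in cell $j$ the conditional mean of $\hat B_t-\hat B_r$ given $\mathcal G_k$ and $\zeta_{k,j}$ is $(t-r)\zeta_{k,j}/\sqrt{2d_k}$. So each term has conditional mean
\[
\frac{d_k}2\cdot\frac{E|\zeta_{k,j}|}{\sqrt{2d_k}}=\frac{\sqrt{d_k}}{2\sqrt\pi}>0.28\sqrt{d_k}.
\]
By Chebyshev's inequality, the conditional probability that (A.4) fails is at most a constant times $1/n_k\le2^{-k/3}$. The Borel--Cantelli lemma gives the claim.

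\medskip
\noindent\textbf{Step 4: Every late stage reaches its target.} Fix a path for which (A.3) and (A.4) hold for all large $k$, and take $k$ large. Constants in $O(\cdot)$ depend only on $C$ and $R_0$, and the terms $o(\ell_k)$ are uniform in the state at $t_k$. Note that $2^{-k}\le\alpha_k^2=o(\ell_k)$. By (A.3), $|p_t-p_{t_k}|<\alpha_k$ and $|v-p_t|\le\alpha_k$ throughout stage $k$. So the schedule can be interrupted only by $R$ reaching $\ell_k$.

From (\ref{R}) and $A=y-p$ we get, for $t$ in the stage,
\begin{equation}\tag{A.5}
R_t=R_{t_k}+D_k(y_{t_k})-D_k(y_t)+\int_{t_k}^t(p_r-p_{t_k})\,dA_r+O(\alpha_k^2).
\end{equation}
Indeed, the remainder is exactly
\[
\tfrac12(p_t-p_{t_k})^2-\tfrac12(t-t_k)-\Gamma(t,y_t)+\Gamma(t_k,y_t),
\]
and $|\Gamma_t|\le C/2$. The function $D_k$ has its minimum $0$ at $\bar y_k$, and $1/C\le D_k''\le C$.

\emph{Cell $0$.} Put $\eta=\bar y_k-y_{t_k}$, so that $\eta^2\le2C\Lambda_k\ell_k$. While the schedule is followed in this cell, $A$ moves monotonically by at most $|\eta|$, and $y_t=y_{t_k}+c\eta+(p_t-p_{t_k})$ with $c\in[0,1]$. Since $n_k\ge\Lambda_k^2$,
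\[
|p_t-p_{t_k}|\le d_k^{2/5}\le\alpha_k\Lambda_k^{-1/2},\qquad\text{and so}\qquad|\eta|\,d_k^{2/5}=O(\alpha_k\sqrt{\ell_k})=o(\ell_k).
\]
Hence the integral in (A.5) is $o(\ell_k)$, and
\[
D_k(y_t)\le D_k(y_{t_k}+c\eta)+C|\eta|d_k^{2/5}+\tfrac C2\alpha_k^2\le D_k(y_{t_k})+o(\ell_k).
\]
Thus $R_t\ge R_{t_k}-o(\ell_k)$, which exceeds $\ell_k$ by (\ref{margin}). The schedule is not interrupted in cell $0$.

\emph{The other cells.} From the end of cell $0$ until $\sigma_k$ we have $|A_t-\bar A_k|\le\alpha_k$. Since $y_t-\bar y_k=(p_t-p_{t_k})+(A_t-\bar A_k)$, this gives
\begin{equation}\tag{A.6}
|y_t-\bar y_k|\le2\alpha_k,\qquad D_k(y_t)=O(\alpha_k^2).
\end{equation}
Suppose that $\sigma_k=t_{k+1}$. Integrating by parts, and using (A.2) and (A.4),
\begin{align*}
\int_{t_k+d_k}^{t_{k+1}}(p_r-p_{t_k})\,dA_r&=-\alpha_k\sum_{j=1}^{n_k}\sgn(\zeta_{k,j})\int\psi_{k,j}\,dp\\
&\le-\tfrac14\alpha_kn_k\sqrt{d_k}+\alpha_k^2\ln2 .
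\end{align*}
Here $n_k\sqrt{d_k}\ge\frac12(n_k2^{-k})^{1/2}\ge\frac12\Lambda_k2^{-k/3}$. So (A.5) gives
\[
R_{t_{k+1}}\le\Lambda_k\big(\ell_k-\tfrac18\,2^{-11k/15}\big)+o(\ell_k).
\]
As $11/15<3/4$ and $\Lambda_k>1$, this is negative for large $k$, which contradicts $R_{\sigma_k}\ge\ell_k$. Therefore $t_k+d_k<\sigma_k<t_{k+1}$ and $R_{\sigma_k}=\ell_k$.

\emph{After $\sigma_k$.} As long as $R_t\ge\frac56\ell_k$, the function $A$ is constant. Then (A.6) continues to hold, and comparing (A.5) at $t$ and at $\sigma_k$ gives $R_t=\ell_k+O(\alpha_k^2)$. So $R$ does not reach $\frac56\ell_k$, and $A$ is constant until the stage ends. By (A.6) and Lemma \ref{L1}(b),
\[
u_{t_{k+1}}=(p_{t_{k+1}}-p_{t_k})+H(t_k,\bar y_k)-H(t_{k+1},y_{t_{k+1}})=O(\alpha_k).
\]
We have shown that for all large $k$,
\begin{equation}\tag{A.7}
R_{t_{k+1}}=\ell_k+O(\alpha_k^2),\qquad u_{t_{k+1}}=O(\alpha_k).
\end{equation}

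\medskip
\noindent\textbf{Step 5: Finite volume and optimality.} Since $|y_{t_{k+1}}-\bar y_{k+1}|\le C|u_{t_{k+1}}|$, (A.7) gives $D_{k+1}(y_{t_{k+1}})=O(\alpha_k^2)$, and hence $\Lambda_k\to2^{3/4}$. So a.s.\ for all large $k$ we have $\Lambda_k\le2$ and $n_k\le5\cdot2^{k/3}$. The variation of $A$ in such a stage is at most $|\eta|+2\alpha_kn_k=O(2^{-k/15})$, which is summable.

The drift in (A.1) is conditionally normal with mean $0$ and variance at most $1/d_k$. The integral of its absolute value over stage $k$ therefore has conditional mean at most $n_k\sqrt{d_k}$ given $\mathcal G_k$. On the $\mathcal G_k$-measurable event $\{\Lambda_k\le2\}$ this is at most $\sqrt5\cdot2^{-k/3}$. So the sum of these integrals over the stages with $\Lambda_k\le2$ has finite mean, and a.s.\ there are only finitely many other stages. Also $E\int_0^1|v-p_t|(1-t)^{-1}dt\le\int_0^1(1-t)^{-1/2}dt<\infty$. Altogether $\int_0^1|\theta_t|dt<\infty$ a.s., so $\theta$ is a strategy and $y$ is continuous on $[0,1]$.

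Letting $k\to\infty$ in (A.7) gives $R_1=0$ and $H(1,y_1)=v$, which is (\ref{opt}). The price is pathwise bounded and $E\int_0^1p_t^2dt=\frac12$. So (\ref{ident}) applies and shows that $w^I=\Gamma^*(v)+R_0-\int_0^1(v-p_t)dB_t$, which is integrable. Hence $\theta$ is admissible. \qed

\begin{thebibliography}{99}

\bibitem{AG} Aase, K. K., and F. Gjesdal (2016). Insider trading with non-fiduciary market makers. Discussion Paper 2016/8, Norwegian School of Economics.

\bibitem{AO} Aase, K. K., and B. \O ksendal (2019). Strategic insider trading equilibrium with a non-fiduciary market maker. arXiv:1908.08777.

\bibitem{Back} Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.

\bibitem{BCEL} Back, K., F. Cocquemas, I. Ekren and A. Lioui (2021). Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.

\bibitem{CD} \c Cetin, U., and A. Danilova (2018). On pricing rules and optimal strategies in general Kyle--Back models. arXiv:1812.07529.

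\bibitem{DM} De Meyer, B. (2010). Price dynamics on a stock market with asymmetric information. \emph{Games and Economic Behavior} 69, 42--71.

\bibitem{KM} Kadan, O., and A. Manela (2026). The value of information: a puzzle. arXiv:2605.11180.

\bibitem{Kyle} Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.

\bibitem{LNS} Lehalle, C.-A., E. Neuman and S. Shlomov (2021). Phase transitions in Kyle's model with market maker profit incentives. arXiv:2103.04481.

\bibitem{Nis} Nishide, K. (2006). Insider trading with imperfectly competitive market makers. Working paper, Graduate School of Economics, Kyoto University.

\bibitem{San} Sannikov, Y. (2008). A continuous-time version of the principal--agent problem. \emph{Review of Economic Studies} 75, 957--984.

\bibitem{Tal} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} 6, 587--600.

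\bibitem{VX} Viswanathan, S., and H. Xing (2026). Flexible information acquisition in the Kyle model. arXiv:2603.21842.

\end{thebibliography}

\end{document}
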